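# The Dual Solutions Computed by Edmonds' Algorithm for Maximum Weight Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Edmonds' algorithm proves that a matching has maximum weight by constructing an optimal dual solution whose odd sets are nested blossoms. A graph can have many such certificates. We determine which one the algorithm constructs. When duals are written in cut form, each search moves to the certificate that is nearest in every coordinate at once. In the same coordinates, certificates are closed under medians. For the usual version of the algorithm, which starts with equal vertex duals and adjusts all trees at one rate, we obtain a closed formula for the duals. In this version, changing one edge weight by $\varepsilon$ changes each vertex dual by at most $\varepsilon$; and for polynomially bounded integer weights, the duals at the ends of all searches can be computed in $\mathrm{RNC}^2$.

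## 1. Introduction

Edmonds' algorithm for maximum weight matching [5] returns a matching and a dual solution. If the edge weights are the profits of possible partnerships, the dual is a system of prices showing that no other pairing earns more. Many systems of prices may do this.

Gabow's report on the $O(V^3)$ implementation [6] tabulates the duals of a sample run. It also proves that the duals are integers when the edge weights are even integers. We ask what these numbers are, as functions of the edge weights. Each dual adjustment is computed from the earlier ones, and blossoms are formed and discarded along the way. So it is not evident that the outcome has a simple description, or that rounding the input disturbs it only slightly.

We answer the question for the version in [6], where all unmatched vertices have a common dual value, the *level*. Call an optimal dual a *certificate* if its odd sets are nested blossoms of tight edges. We describe duals by their *widths*, the dual variables of the cut form of the linear program. The results are as follows.

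1. A search changes each width by the least amount that any certificate for the new level allows (Theorem 1). This gives a closed formula for the duals. It also shows that no blossom of positive weight is wasted. No sequence of certificates with the same start and the same levels creates or discards a given blossom fewer times, even if it is chosen with hindsight.
2. The coordinatewise median of three certificates for one level is a certificate (Theorem 2).
3. A perturbation of the edge weights changes a vertex dual by no more than an alternating sum of the perturbation along one path (Theorem 3).
4. The duals at the ends of all searches can be computed in $\mathrm{NC}^2$ from the weights of $O(V^2)$ optimum matchings (Theorem 4).

For bipartite graphs the picture is classical. The optimal duals form a lattice [14], and the Hungarian method, run as an auction, finds an extreme element [4] that is given by marginal values [11]. Theorems 1 and 2 are counterparts of these facts for general graphs.

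The closest work on general graphs constructs one canonical dual from optimum matchings of vertex-deleted subgraphs. This is done for factor-critical graphs in [7,8]. It is done in [3] for connected graphs in which every edge lies in an optimum perfect matching, and [13] carries out that construction in parallel. We borrow from these papers the use of marginal values, and the recovery of blossoms from threshold graphs. Our results concern all certificates of an arbitrary graph, and the ones the algorithm actually visits. The cutting plane method of [1] chooses each dual by explicitly minimizing a weighted distance to the previous one. Its consistency lemmas are relatives of our Lemma 2(ii).

Section 2 gives definitions, and Section 3 reviews the algorithm. Section 4 describes the blossoms of a certificate. Section 5 derives bounds that hold for all certificates, and Section 6 shows that the algorithm follows these bounds. Section 7 treats medians, Section 8 numerical accuracy, and Section 9 parallel computation.

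## 2. Preliminaries

This section defines certificates and widths. The given graph $G$ has $V$ vertices, and each edge $(x,y)$ has a real weight $w(x,y)$. A path has no repeated vertex, and may have no edges. A matching *misses* the vertices not on its edges.

An *odd set* is a set of an odd number of vertices. It is *proper* if it has at least three. A matching *fills* an odd set $b$ if it has $\lfloor |b|/2\rfloor$ edges inside $b$. A family of sets is *laminar* if any two members are disjoint or nested. The middle one of three numbers is denoted by $\operatorname{med}$.

A *dual* $s$ gives each vertex $x$ a real weight $s(x)$, and each proper odd set $b$ a weight $s(b)\ge0$. A proper set with $s(b)>0$ is *positive*. For distinct vertices $x,y$, adjacent or not, put

$$Z(x,y)=\sum_{b\ni x,y}s(b),\qquad D(x,y)=s(x)+s(y)+Z(x,y).$$

An edge is *tight* if $D(x,y)=w(x,y)$. When several duals are discussed, quantities derived from $s'$ are written $Z'$, $D'$, and so on.

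Let $t$ be a real number, the level. The *value* of a matching is its weight, plus $t$ for each vertex it misses. Let $F$ be the greatest value. A matching of value $F$ is *optimal*. For $t=0$ these are the maximum weight matchings. We use the following conditions on a dual $s$ and a matching $M$.

**Optimality Conditions:**

(1) $D(x,y)\ge w(x,y)$ for every edge, and the edges of $M$ are tight.

(2) $s(x)\ge t$ for every vertex, with equality if $M$ misses $x$.

(3) $M$ fills every positive set.

Suppose these hold. Let $N$ be any matching, with $N_b$ edges inside $b$. Then

$$F-\operatorname{value}(N)=\sum_{(x,y)\in N}\bigl(D(x,y)-w(x,y)\bigr)+\sum_{N\text{ misses }x}\bigl(s(x)-t\bigr)+\sum_{b\text{ proper}}s(b)\bigl(\lfloor |b|/2\rfloor-N_b\bigr).\tag{A}$$

Indeed, the right side equals $\sum_x s(x)+\sum_b\lfloor |b|/2\rfloor s(b)-\operatorname{value}(N)$. Its terms are nonnegative, and they vanish for $N=M$. It follows that $M$ is optimal, and that *every* optimal matching satisfies (1)–(3) with $s$.

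**Definition 1:** A *certificate* for level $t$ is a dual that satisfies (1)–(3) with some matching, and has two more properties.

(4) The positive sets form a laminar family.

(5) For each positive set $b$ and each $v\in b$, there is a perfect matching $M(b,v)$ of $b-v$ that consists of tight edges and fills every positive set contained in $b$.

These are the usual blossom-structured duals. We call their positive sets *positive blossoms*.

Two facts will be used often. First, laminarity gives, for distinct $x,y,p$,

$$Z(x,y)\ge\min\{Z(x,p),Z(p,y)\}.\tag{B}$$

Second, the tight edges inside a positive blossom $b$ connect it. For if $C\ne b$ were a component, then (5) with $v\in C$ would make $|C|$ odd, while (5) with $v\in b-C$ would make it even.

**Definition 2:** The *width* $r(b)$ of an odd set is given by

$$r(b)=\tfrac12s(b)\quad(b\text{ proper}),\qquad r(\{x\})=-s(x)-\tfrac12\sum_{b\ni x,\ b\text{ proper}}s(b).$$

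For distinct vertices $x,y$, let $d(x,y)$ be the total width of the odd sets that contain $x$ but not $y$.

This change of variables is standard; see [9]. Any function $r$ that is nonnegative on proper sets comes from exactly one dual. We have

$$s(x)=-\sum_{b\ni x}r(b),\qquad d(x,y)=-s(x)-\tfrac12Z(x,y),\qquad d(x,y)+d(y,x)=-D(x,y).$$

For example, let G1 be the graph on vertices $1,\dots,5$ with

$$w(1,2)=14,\quad w(2,3)=20,\quad w(3,4)=18,\quad w(3,5)=12,\quad w(4,5)=20.$$

One certificate for level 0 has vertex weights $(0,14,6,12,8)$ and no positive blossom. Another has vertex weights $(0,20,0,8,2)$ and $s(\{3,4,5\})=10$. Table I gives their widths. Their average violates (5), since edge $(3,5)$ is not tight. So certificates need not form a convex set.

## 3. Edmonds' Algorithm

This section reviews the algorithm and lists the known properties we need. Details are in [5] and in [6, Sections 3, 6 and 9].

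Let $W$ be the greatest edge weight. The algorithm starts at a level $T\ge\max\{0,W/2\}$, with the empty matching, $s(x)=T$ for all $x$, and no positive set. The choice of $T$ is immaterial, since above level $W/2$ all vertex weights simply fall together.

The algorithm keeps a laminar family of *blossoms*, which includes the single vertices and all positive sets. Contracting the maximal blossoms gives the *working graph*. We write $M$ for the matching on $G$ obtained by expanding all blossoms.

A *search* builds alternating trees of tight edges in the working graph, one for each unmatched vertex. The blossoms at even distance from a root are *outer*, and those at odd distance are *inner*. A vertex of $G$ is outer if its maximal blossom is. There are four kinds of steps.

- *Grow* attaches two blossoms, matched to each other, to an outer blossom.
- *Blossom* contracts the odd cycle closed by a tight edge between two outer blossoms of one tree.
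- *Expand* replaces a proper inner blossom of weight 0 by its constituents. Some of these may leave the tree.
- *Augment* enlarges $M$, using a tight edge between outer blossoms of two trees. This ends the search.

Maximal proper blossoms of weight 0 may also be expanded between searches. Between steps, the dual is changed as follows.

**Weight Transformation:** Add $\delta$ to the width of each outer blossom. Subtract $\delta$ from the width of each inner blossom, and from the level.

This is the transformation of [6], written in widths. We allow any $\delta\ge0$ that preserves $D\ge w$, $s(b)\ge0$ and $t\ge0$. A *run* is any sequence of steps and transformations that reaches level 0. If all vertices are matched, the last search has no trees and only lowers $t$. A transformation can be split in two, so we may speak of the dual at any level in $[0,T]$.

Every run has the following properties.

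(P1) At each moment, $s$ is a certificate for the current level, and $M$ is optimal. Property (5) holds for every proper blossom, even one of weight 0. The tree edges, and the cycle edges of each proper blossom, are tight.

(P2) Until a search ends, $M$ is fixed and outer vertices stay outer. Each inner blossom is joined to an outer vertex by an edge of $M$.

(P3) For each outer vertex $x$, there is a matching of tight edges that fills all blossoms, misses $x$, and covers every other vertex covered by $M$. (It is obtained by rematching the path from $x$ to the root.)

(P4) The number of steps is $O(V^2)$.

On G1, the first two searches match $(2,3)$ and $(4,5)$ at level 10. The third search does grow steps at levels 4 and 2. It ends with the first certificate of Section 2.

## 4. The Blossoms of a Certificate

This section shows that the vertex weights of a certificate determine its positive blossoms, and that a positive blossom determines everything inside it.

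**Definition 3:** For a real function $p$ on the vertices, $G(p)$ is the spanning subgraph of edges with $w(x,y)>p(x)+p(y)$. For a certificate $s$, a vertex $v$ and a number $\theta\ge s(v)$, put

$$B(v,\theta)=\{v\}\cup\{x\ne v: s(v)+\tfrac12Z(v,x)>\theta\}.$$

Thus $B(v,\theta)$ is the blossom that would remain around $v$ if $v$ were kept inner until its weight rose to $\theta$.

**Lemma 1:** Let $s$ be a certificate and $v$ a vertex.

(i) For $\lambda\ge0$, the component of $v$ in $G(s+\lambda)$ is $B(v,s(v)+\lambda)$.

(ii) Each set $B(v,\theta)$ is $\{v\}$ or a positive blossom. For a proper odd set $b\ni v$, the width $r(b)$ is the length of $\{\theta\ge s(v):B(v,\theta)=b\}$. Also, $-r(\{v\})$ is the least $\theta\ge s(v)$ with $B(v,\theta)=\{v\}$.

**Proof:** (i) By (1), each edge of $G(s+\lambda)$ has $Z>2\lambda$. By (B), every other vertex $x$ in the component of $v$ has $Z(v,x)>2\lambda$.

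Conversely, suppose $Z(v,x)>2\lambda$. Join $v$ to $x$ by a tight path inside the smallest positive blossom containing both. Each edge $(y,z)$ of this path has $w(y,z)-s(y)-s(z)=Z(y,z)\ge Z(v,x)$. So the path lies in $G(s+\lambda)$.

(ii) Let $b_1\supset\dots\supset b_k$ be the positive blossoms containing $v$. Put $\theta_i=s(v)+r(b_1)+\dots+r(b_i)$ for $0\le i\le k$. Then $B(v,\theta)=b_i$ for $\theta_{i-1}\le\theta<\theta_i$, and $B(v,\theta)=\{v\}$ for $\theta\ge\theta_k=-r(\{v\})$. QED.

**Lemma 2:** (i) Let $b$ be a positive blossom of a certificate, or a proper blossom of the algorithm. For $v\in b$, the matching $M(b,v)$ is a heaviest perfect matching of $b-v$. The sum $w(M(b,v))+s(v)$ does not depend on $v$.

(ii) Let $b$ be positive in two certificates $s,s'$, possibly for different levels. Then $r(c)=r'(c)$ for every odd set $c\subsetneq b$.

**Proof:** (i) By (1) and laminarity, any perfect matching $N$ of $b-v$ satisfies

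$$w(N)\le\sum_{x\in b-v}s(x)+\lfloor |b|/2\rfloor\sum_{c\supseteq b}s(c)+\sum_{c\subsetneq b}\lfloor |c|/2\rfloor s(c),$$

where $c$ ranges over positive sets. Equality holds for $M(b,v)$. Both claims follow.

(ii) For $v\in b$, put $\pi(v)=s(v)+\sum_{c\supseteq b}r(c)$, and define $\pi'$ likewise. By (i), $\pi-\pi'$ is constant on $b$.

For an edge $(x,y)$ inside $b$, the number $w(x,y)-\pi(x)-\pi(y)$ is at most the total weight of the positive sets $c\subsetneq b$ containing $x$ and $y$. Equality holds for tight edges.

Consider the graph $G(\pi+\lambda)$, taken on the vertex set $b$. For $\lambda<0$ it contains all tight edges inside $b$, so it is connected. For $\lambda\ge0$ each of its edges lies in a positive set $c\subsetneq b$, so by laminarity it is disconnected. The same holds for $\pi'$. Hence the constant $\pi-\pi'$ is 0.

For $\lambda\ge0$, the proof of Lemma 1(i) shows that the component of $v$ in this graph is $B(v,\pi(v)+\lambda)$. So $B(v,\theta)=B'(v,\theta)$ for $\theta\ge\pi(v)$. For smaller $\theta$, each of these sets contains $b$ whenever it is defined. Now apply Lemma 1(ii). QED.

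**Definition 4:** An odd set $b$ is *admissible* if it is a single vertex, or is positive in some certificate for some level. For $v\in b$, put

$$\pi_b(v)=-\sum_{v\in c\subsetneq b}r(c),$$

computed in any such certificate. For a single vertex this is 0.

By Lemma 2(ii), $\pi_b(v)$ depends only on the weighted graph. For proper $b$ it equals the number $\pi(v)$ used above, and is the right end of the interval on which $B(v,\theta)=b$. For example, the set $\{3,4,5\}$ of G1 has $\pi_b=(5,13,7)$.

## 5. Bounds on Widths

This section fixes a level $t$, and gives explicit bounds on the widths of all certificates for $t$.

**Definition 5:** Let $F_v$ be the greatest value of a matching that misses $v$. The *marginal value* of $v$ is $u(v)=t+F-F_v$. The *gap* of $v$ in a certificate $s$ is $g(v)=u(v)-s(v)$.

So $u(v)$ is the value lost when $v$ is deleted from $G$. It does not depend on the certificate. For G1 at level 0, $u=(0,20,6,14,8)$.

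**Lemma 3:** (i) Every gap is nonnegative.

(ii) A vertex missed by an optimal matching has gap 0. In the algorithm's certificate, so does every outer vertex.

(iii) If $g(x)<Z(x,y)$, then $g(y)=g(x)$.

**Proof:** The gap $g(x)$ is the minimum, over matchings $N$ that miss $x$, of the right side of (A) with the term $s(x)-t$ omitted. This gives (i). Together with (P3), it gives (ii).

For (iii), let $N$ attain the minimum. If $N$ filled no positive blossom containing $x$ and $y$, the last sum in (A) would be at least $Z(x,y)$. So it fills such a blossom $b$. Since it misses $x$, it contains a perfect matching of $b-x$.

Replace these edges by $M(b,y)$. The new matching misses $y$ instead of $x$. In (A), the terms for edges and positive sets inside $b$ are now 0. The terms for other edges, other positive sets and other missed vertices are unchanged. Hence $g(y)\le g(x)<Z(x,y)$. Exchanging $x$ and $y$ gives equality. QED.

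**Definition 6:** For a proper odd set $b$, let $\operatorname{lo}(b)$ be the length of

$$\{\lambda\ge0: b\text{ is a component of }G(u+\lambda)\}.$$

For a vertex $v$, let $\operatorname{lo}(\{v\})=-u(v)-\lambda$, where $\lambda\ge0$ is least such that $v$ is isolated in $G(u+\lambda)$.

**Lemma 4:** Let $s$ be a certificate for $t$.

(i) For $\lambda\ge0$, the component of $v$ in $G(u+\lambda)$ is $B(v,u(v)+\lambda)$.

(ii) Every odd set has $r(b)\ge\operatorname{lo}(b)$. Equality holds if $b$ contains a vertex of gap 0.

**Proof:** Compare $G(u+\lambda)$ with $G(s+g(v)+\lambda)$. Let $x$ be a vertex with $g(x)=g(v)$, and let $(x,y)$ be an edge of either graph. Then

$$Z(x,y)\ge w(x,y)-s(x)-s(y)>g(x).$$

By Lemma 3(iii), $g(y)=g(v)$. So the edge belongs to both graphs. Starting from $v$, we see that the two components of $v$ coincide. Now (i) follows from Lemma 1(i).

By (i), the formulas of Lemma 1(ii) give $\operatorname{lo}(b)$ when the range $\theta\ge s(v)$ is reduced to $\theta\ge u(v)$. This proves (ii). QED.

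**Definition 7:** For an edge $(y,x)$, taken in this order, put

$$q(y,x)=\max\Bigl\{u(x)-w(x,y),\ \tfrac12\bigl(u(x)-u(y)-w(x,y)\bigr)\Bigr\}.$$

For an admissible set $b$, let $h(b)$ be the minimum of $\pi_b(y)+q(y,x)$ over edges with $y\in b$ and $x\notin b$. It is $\infty$ if there is no such edge. Put $\operatorname{hi}(b)=h(b)$ if $b$ is a single vertex, and $\operatorname{hi}(b)=\max\{0,h(b)\}$ if $b$ is proper. If $b$ is not admissible, put $\operatorname{hi}(b)=0$.

**Lemma 5:** Let $s$ be a certificate for $t$.

(i) Every edge has $d(y,x)\le q(y,x)$. Equality holds if the edge is tight and $g(x)=0$.

(ii) Every odd set has $r(b)\le\operatorname{hi}(b)$.

**Proof:** (i) Write $w$ and $Z$ for $w(x,y)$ and $Z(x,y)$. Condition (1) gives

$$d(y,x)\le s(x)+\tfrac12Z-w,\qquad d(y,x)\le\tfrac12\bigl(s(x)-s(y)-w\bigr).$$

If $g(x)\ge Z/2$, the first bound is at most $u(x)-w$. Otherwise $g(x)=g(y)$ by Lemma 3(iii), and the second bound equals the second term of $q(y,x)$.

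For a tight edge, both bounds are equalities. If also $u(x)=s(x)$, then each term of $q(y,x)$ is at most $d(y,x)$, because $Z\ge0$ and $u(y)\ge s(y)$.

(ii) The claim is clear for a proper set of width 0. Otherwise $b$ is admissible, and every edge with $y\in b$, $x\notin b$ has

$$r(b)-\pi_b(y)=\sum_{y\in c\subseteq b}r(c)\le d(y,x)\le q(y,x).$$

QED.

We write $\operatorname{lo}_t$ and $\operatorname{hi}_t$ when the level must be shown.

## 6. The Nearest Certificate

This section shows that the algorithm changes a width only when one of the two bounds forces it to.

**Theorem 1:** Each width changes monotonically during a search. Let $r$ and $r^*$ be the widths at an earlier and a later moment of one search, and let $t$ be the level at the later moment. Then for every odd set $b$,

$$r^*(b)=\operatorname{med}\bigl(\operatorname{lo}_t(b),\,r(b),\,\operatorname{hi}_t(b)\bigr).$$

Hence, if $r'$ is the width function of any certificate for $t$, then $r^*(b)$ lies between $r(b)$ and $r'(b)$ for every $b$.

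**Proof:** By (P1) and Lemmas 4 and 5, $\operatorname{lo}_t(b)\le r^*(b)\le\operatorname{hi}_t(b)$. So the formula holds if the width of $b$ never changes between the two moments.

Suppose a transformation between them increases the width. Then the vertices of $b$ are outer for the rest of the search, so the width never decreases afterwards. At the later moment these vertices have gap 0. By Lemma 4(ii), $r^*(b)=\operatorname{lo}_t(b)$.

Suppose a transformation between them decreases the width. Then $b$ is inner. By (P2), there is a matched edge $(y,x)$ with $y\in b$, $x\notin b$ and $x$ outer. For the rest of the search $x$ is outer, so no set containing $x$ loses width. Thus $d(x,y)$ does not decrease. The edge stays matched, so

$$d(y,x)=-w(x,y)-d(x,y)$$

does not increase. A transformation changes the width of at most one set containing $y$. Therefore the width of $b$ never increases afterwards. Together with the previous paragraph, this proves monotonicity.

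Now take the last transformation before the later moment that decreases the width of $b$. Just before it, $b$ is maximal, and is a single vertex or a positive blossom. So its width is $\pi_b(y)+d(y,x)$. The transformation lowers the width and $d(y,x)$ equally, so this equation persists. From then on the width is constant and $d(y,x)$ does not increase. Hence

$$r^*(b)\ge\pi_b(y)+d^*(y,x).$$

At the later moment the edge is tight and $x$ has gap 0. By Lemma 5(i), $d^*(y,x)=q(y,x)$ at level $t$. Thus $r^*(b)\ge h(b)$. Also $r^*(b)\ge0$ if $b$ is proper. So $r^*(b)=\operatorname{hi}_t(b)$.

The formula follows in every case. The last assertion holds because $r'(b)$ also lies between the two bounds. QED.

Table I illustrates the theorem on the third search of G1. Note that the use of widths is essential. That search raises $s(4)$ from 10 to 12, although another certificate for level 0 has $s(4)=8$.

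Next we find the levels where searches end. Let $\mu_k$ be the greatest weight of a matching with $k$ edges, or $-\infty$ if there is none. Put

$$t_0=T,\qquad t_k=\max\{0,\tfrac12(\mu_k-\mu_{k-1})\}\quad(1\le k\le K),$$

where $K\ge1$ is the first index giving $t_K=0$.

In search $k$, the matching $M$ is optimal and has $k-1$ edges. So the level is at least $t_k$. If the search augments, the new matching is optimal for the same level, and so that level is $t_k$. Otherwise the search ends at level 0, and $t_k=0$. Thus search $k$ ends at level $t_k$.

**Corollary 1:** Let $1\le k\le K$ and $t_k\le t\le t_{k-1}$. Put $\ell_j=t_j$ for $j<k$, and $\ell_k=t$. In every run, the width of an odd set $b$ at level $t$ is

$$r_t(b)=\max_{0\le j\le k}\ \min\bigl\{\operatorname{lo}_{\ell_j}(b),\ \operatorname{hi}_{\ell_{j+1}}(b),\dots,\operatorname{hi}_{\ell_k}(b)\bigr\}.\tag{C}$$

**Proof:** At the start every vertex is unmatched, so $r_T=\operatorname{lo}_T$ by Lemmas 3(ii) and 4(ii). By Theorem 1, each search replaces $r(b)$ by $\max\{\operatorname{lo}(b),\min\{r(b),\operatorname{hi}(b)\}\}$. Use induction, distributing $\min$ over $\max$. QED.

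Formula (C) has the form of the two-sided Skorokhod map [10], which describes a point pushed by the ends of an interval. It shows in particular that the duals do not depend on how ties are broken. That fact is to be expected from the Gallai–Edmonds theorem, and we do not claim it as new.

**Corollary 2:** Let $r'_0=r_T$. For $1\le k\le K$, let $r'_k$ be the widths of an arbitrary certificate for $t_k$. Then the following hold for every odd set $b$.

(i) The total variation of the width of $b$ in a run is at most $\sum_k|r'_k(b)-r'_{k-1}(b)|$.

(ii) If $b$ is proper, it becomes positive no more often in a run than in the sequence $r'_0,\dots,r'_K$. The same is true of ceasing to be positive.

**Proof:** By monotonicity, it suffices to consider the widths $r_{t_k}(b)$. Fix a real $\lambda$, and consider the statement "the width of $b$ exceeds $\lambda$." It has the same truth value in both sequences at index 0.

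Suppose its truth value in the run changes at index $k$. By Theorem 1, $r_{t_k}(b)$ lies between $r_{t_{k-1}}(b)$ and $r'_k(b)$. So the two sequences agree on the statement at index $k$. Hence the primed sequence has at least as many changes as the run, in each direction.

Taking $\lambda=0$ gives (ii). Integrating over $\lambda$ gives (i). QED.

Theorem 1 also applies to perfect matching codes that give each tree its own $\delta\ge0$, subject to $D\ge w$ and $s(b)\ge0$ [2]. For them it shows that the order of adjustments is irrelevant between augmentations.

**Corollary 3:** Allow each tree its own $\delta$. Start two executions from the same state, and stop each before it augments. If each unmatched vertex has the same weight at the two stopping points, then the two duals are equal.

**Proof:** Give each vertex its own level $t(x)$. For an unmatched vertex use its current weight. For a matched vertex use a constant below all weights that occur. Replace $t$ by $t(x)$ in the value of a matching, in (2), in (A) and in Definition 5.

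Properties (P1)–(P3) still hold. The proofs of Lemmas 1–5 and Theorem 1 never compare the levels of two vertices, so they apply unchanged. The two executions have the same initial widths and the same final levels. Theorem 1 gives them the same final widths. QED.

## 7. Medians

This section describes the set of all certificates for one level. We first show that the widths on one side of a matched edge rise and fall together.

**Lemma 6:** Let $s,s'$ be certificates for $t$, and let $(v,z)$ be an edge of an optimal matching $M$. If $d(v,z)\le d'(v,z)$, then $r(b)\le r'(b)$ for every odd set $b$ that contains $v$ but not $z$.

**Proof:** The set $B(v,\theta)$ excludes $z$ exactly when $\theta\ge-d(v,z)$. For such $\theta$, the set $B'(v,\theta)$ is defined and also excludes $z$. By Lemma 1(ii), it suffices to prove that these two sets are equal. Call them $B$ and $B'$.

We prove $B\subseteq B'$, using only that both exclude $z$. The other inclusion then follows by symmetry. We may assume $B$ is proper. Then $M$ fills $B$, so it contains a perfect matching of $B-v$.

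First we show that

$$D'(x,z)\le D(x,z)\qquad\text{for all }x\in B.\tag{D}$$

Obtain $N$ from $M$ by replacing $(v,z)$ and the edges inside $B$ with $M(B,x)$ and the pair $(x,z)$. This pair need not be an edge. The pairs of $N$ cover the same vertices as $M$. Since $M$ fills the positive blossoms of $s'$,

$$\sum_N D'\le\sum_M D'=w(M).$$

A positive blossom of $s$ lies in $B$, contains $B$, or is disjoint from $B$. In each case it contains as many pairs of $N$ as of $M$. So $\sum_N D=w(M)$. Every pair of $N$ other than $(x,z)$ is an edge with $D=w\le D'$. This proves (D).

Next, for distinct vertices $x,y$ other than $z$, put

$$H(x,y)=D(x,y)-D(x,z)-D(y,z)+2w(v,z),$$

and define $H'$ likewise. Since $(v,z)$ is tight,

$$H(x,y)=2s(v)+Z(x,y)+2Z(v,z)-Z(x,z)-Z(y,z),\tag{E}$$

and the same holds with primes.

In (E), a positive set $b$ that excludes $z$ contributes $s(b)$ if it contains both $x$ and $y$, and 0 otherwise. One that contains $z$ contributes $2s(b)$ if it contains neither, and $s(b)$ otherwise. So up to a constant, $H$ is the function $Z$ of the family obtained by complementing the sets that contain $z$. This family is laminar. Hence $H$, and likewise $H'$, satisfies inequality (B).

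For $x,y\in B$ we have $Z(x,z)=Z(y,z)=Z(v,z)$. So (E) and (B) give $H(x,y)=2s(v)+Z(x,y)>2\theta$. If $(x,y)$ is an edge inside $B$ that is tight for $s$, then $D'(x,y)\ge D(x,y)$. With (D), this gives $H'(x,y)\ge H(x,y)>2\theta$. These edges connect $B$. Therefore $H'(v,x)>2\theta$ for every $x\in B-v$.

For such an $x$, (E) and (B) give

$$2\theta<H'(v,x)=2s'(v)+Z'(v,x)+Z'(v,z)-Z'(x,z)\le2s'(v)+\max\{Z'(v,x),Z'(v,z)\}.$$

Since $z\notin B'$, we have $2s'(v)+Z'(v,z)\le2\theta$. So $2s'(v)+Z'(v,x)>2\theta$, that is, $x\in B'$. QED.

**Theorem 2:** Let $r^1,r^2,r^3$ be the widths of three certificates for level $t$. Then

$$r(b)=\operatorname{med}\bigl(r^1(b),r^2(b),r^3(b)\bigr)$$

gives the widths of a certificate for $t$.

**Proof:** Let $s$ be the dual with widths $r$, and let $M$ be an optimal matching.

A set that is positive in $s$ is positive in at least two of the given certificates. So $M$ fills it. Also, any two such sets are positive in a common certificate. This gives (3) and (4).

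Let $b$ be positive in $s$, and in $s^i$ and $s^j$, where $i\ne j$. By Lemma 2(ii), $r^i$ and $r^j$ agree on all odd sets $c\subsetneq b$. So $r$ agrees with them there. For $x,y\in b$, laminarity shows that $D(x,y)=-d(x,y)-d(y,x)$ involves only these sets. Hence $s$ inherits (5) from $s^i$.

Next we claim that for each vertex $x$, there are two indices $i$ such that $r(c)\le r^i(c)$ for all odd sets $c\ni x$. Let $b$ be the largest positive set of $s$ containing $x$, or $\{x\}$ if there is none. Choose two indices with $r^i(b)\ge r(b)$. For $c\subsetneq b$, equality holds as above. Every other set $c\ne b$ containing $x$ is proper and has $r(c)=0$. This proves the claim.

The claim gives $s(x)\ge s^i(x)\ge t$. For an edge $(x,y)$, some index $i$ serves both ends. Then $d(x,y)\le d^i(x,y)$ and $d(y,x)\le d^i(y,x)$, so $D(x,y)\ge w(x,y)$. This gives the inequalities in (1) and (2).

It remains to prove the equalities. If $M$ misses $v$, then by Lemmas 3(ii) and 4(ii), all three certificates agree on the sets containing $v$. So $s(v)=t$.

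Let $(v,z)\in M$, and order the certificates by $d^i(v,z)$. By Lemma 6, the middle one supplies the median width for every set that contains $v$ but not $z$. So $d(v,z)$ is the median of the numbers $d^i(v,z)$. Likewise $d(z,v)$ is the median of the numbers $d^i(z,v)=-w(v,z)-d^i(v,z)$. Thus $d(v,z)+d(z,v)=-w(v,z)$, and the edge is tight. QED.

A certificate of a bipartite graph has no positive blossoms. There Theorem 2 reduces to a consequence of the lattice property in [14].

## 8. Numerical Accuracy

This section bounds the effect of errors in the edge weights. For a path $P$ with edges $e_1,e_2,\dots$ in order, and a function $f$ on the edges, put

$$A_f(P)=f(e_1)-f(e_2)+f(e_3)-\cdots.$$

**Theorem 3:** Let $w,w'$ be two weight functions on $G$. Run the algorithm of Section 3 on each, from a common level $T$, breaking ties arbitrarily. Let $s,s'$ be the duals at a common level $t\in[0,T]$. Then for every vertex $v$,

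$$\min_P A_{w'-w}(P)\ \le\ s'(v)-s(v)\ \le\ \max_P A_{w'-w}(P),$$

where $P$ ranges over the paths that start at $v$. In particular:

(i) If one edge weight changes by $\varepsilon$, each vertex weight changes by at most $\varepsilon$.

(ii) If every edge weight changes by at most $\varepsilon$, each vertex weight changes by at most $(V-1)\varepsilon$. The weight of each proper odd set changes by at most $(4V-2)\varepsilon$.

**Proof:** Fix $t$ and $v$. By Corollary 1, $s(v)$ is a function of $w$. We show that it is continuous, and that each of its values is given by one of finitely many simple formulas.

*Continuity.* Consider a run down to level $t$. Merge consecutive transformations, and insert ones with $\delta=0$, so that steps and transformations alternate. Call the sequence of steps, with the edges and blossoms they involve, the *pattern* of the run. By (P4) there are finitely many patterns.

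For a fixed pattern, all duals are affine functions of the numbers $\delta$. The run is legal exactly when $w$ and these numbers satisfy certain linear equations and non-strict inequalities. The numbers $\delta$ are bounded, since they are nonnegative and sum to $T-t$.

Let $w^j\to w$, and choose a run for each $w^j$. Every subsequence has a further subsequence with a single pattern, along which the numbers $\delta$ converge. The limit is a legal run for $w$. By Corollary 1, its dual is $s$. This proves continuity.

*Formulas.* Let $x,y$ be distinct vertices of a blossom $b$. The symmetric difference of $M(b,y)$ and $M(b,x)$ consists of an even path $P$ from $x$ to $y$, and some cycles. By Lemma 2(i), the two matchings have equal weight on each cycle, and

$$A_w(P)=w(M(b,y))-w(M(b,x))=s(x)-s(y).$$

A tight edge $(x,y)$ between different maximal blossoms has $w(x,y)=s(x)+s(y)$.

Now suppose the maximal blossoms of $v$ and $z$ are joined in the working graph by a path of $k$ tight edges. Inserting even paths inside the blossoms gives a path $P$ in $G$ from $v$ to $z$. Its alternating sum telescopes:

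$$A_w(P)=s(v)-(-1)^k s(z).\tag{F}$$

We may choose any run for $w$. Choose one that, after each augmentation, immediately regrows the trees that were not involved. There are three cases at level $t$.

(a) Vertex $v$ is in a tree. Let $z$ be the unmatched vertex in the root. Then (F) gives $s(v)=A_w(P)\pm t$.

(b) Vertex $v$ is in no tree, and last left one when its tree took part in an augmentation. Just before that step, the two trees and the augmenting edge form a single tree. The two roots are at odd distance in it, and their unmatched vertices have equal weight. Apply (F) to each of these vertices. The two values of $k$ have opposite parity. So there are paths $P,Q$ from $v$ with

$$s(v)=\tfrac12\bigl(A_w(P)+A_w(Q)\bigr).$$

The weight $s(v)$ has not changed since.

(c) Vertex $v$ is in no tree, and last left one in an expand step. Just after that step, the constituents of the expanded blossom form an odd cycle of tight edges in the working graph. Take $z$ in a constituent not containing $v$. The two ways around the cycle have opposite parity, so we obtain a formula of the same kind as in (b).

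*Conclusion.* Consider $s(v)$ for the weights $w+\lambda(w'-w)$, $0\le\lambda\le1$. It is continuous in $\lambda$, and at each point it agrees with one of finitely many affine functions of $\lambda$. Hence it is piecewise affine. By (a)–(c), each slope is a number $A_{w'-w}(P)$ or the average of two such numbers. This proves the main inequality, and the bounds on vertex weights in (i) and (ii).

By Lemma 1(i), $Z(x,y)$ is the larger of 0 and

$$\max_P\ \min_{(p,z)\in P}\bigl(w(p,z)-s(p)-s(z)\bigr),$$

where $P$ ranges over paths from $x$ to $y$. So in (ii) it changes by at most $(2V-1)\varepsilon$. By Lemma 1(ii), for a proper odd set $b\ni v$,

$$s(b)=\max\Bigl\{0,\ \min_{x\in b-v}Z(v,x)-\max_{x\notin b}Z(v,x)\Bigr\},$$

where an empty maximum is 0. This gives the last bound. QED.

The bounds on vertex weights cannot be improved. Let $G$ be a path with an odd number $V\ge3$ of vertices. Starting from one end $v$, give its edges the weights $2+\varepsilon,2-\varepsilon,2+\varepsilon,\dots$, where $0\le\varepsilon\le1/V$. The algorithm can match the first, third, and later odd-numbered edges. The tree rooted at the other end then takes in the whole path before level 0. By (F), the final weight of $v$ is $(V-1)\varepsilon$. Comparing with $\varepsilon=0$ shows that the bound in (ii) is attained. Changing the edges one at a time shows the same for (i).

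Theorem 3 complements the integrality theorem of [6, Section 8]. Given real weights, round each to the nearest even multiple of $\varepsilon$. By that theorem, the algorithm then runs exactly in integer multiples of $\varepsilon$. By Theorem 3, at every level its vertex and blossom weights are within $4V\varepsilon$ of those for the unrounded input. This holds even when the two runs use different matchings and different blossoms.

## 9. Efficiency

This section shows that the duals of a run can be found without doing the searches in order. Take $T=\max\{0,W/2\}$. Write $\mu_k(G-v)$ for the number $\mu_k$ of the graph $G-v$.

**Theorem 4:** Let the edge weights be integers. Given the numbers $\mu_k(G)$ and $\mu_k(G-v)$ for all $k$ and $v$, the duals at the ends of all searches of the algorithm of Section 3 can be computed in $\mathrm{NC}^2$. If the weights are polynomially bounded in $V$, these duals can be computed from the weighted graph alone in $\mathrm{RNC}^2$.

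**Proof:** Use the following procedure, in which every loop is executed in parallel.

```
procedure all-duals;
begin
compute the levels t[0],...,t[K];
for each k and each vertex v do
    compute the marginal value u[k,v] at level t[k];
for each k do
    for λ = 0, and each positive λ = (w(x,y)-u[k,x]-u[k,y])/2 do
        find the components of G(u[k]+λ);
L := the single vertices, together with all components found;
for each b in L and each k do
    compute lo(b) and hi(b) at level t[k];
for each b in L and each k do
    compute the width of b at level t[k] from formula (C);
convert the widths to vertex and blossom weights;
end;
```

The marginal values come from

$$F=\max_j\bigl(\mu_j(G)+t(V-2j)\bigr),\qquad F_v=\max_j\bigl(\mu_j(G-v)+t(V-2j)\bigr).$$

For $\lambda\ge0$, the graph $G(u+\lambda)$ changes only at the listed values. So the components found determine $\operatorname{lo}$. A proper set outside $L$ has $\operatorname{lo}=0$ at every level $t_k$, and by (C) its width there is 0.

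By Lemmas 4(i) and 1(ii), each component with more than one vertex is a positive blossom of every certificate for its level. So there are at most $V/2$ such sets for each level, and $L$ has $O(V^2)$ members.

If $b$ is such a component, then $\pi_b(v)=u(v)+\lambda_b$, where $\lambda_b$ is the supremum of the $\lambda$ for which $b$ is a component at that level. By Lemma 2(ii), this value of $\pi_b(v)$ serves at all levels. So $\operatorname{hi}$ can be computed from Definition 7.

The procedure has a constant number of stages. Each consists of polynomially many sums, comparisons, maxima, minima or connected component computations. Hence it is in $\mathrm{NC}^2$.

Finally, consider $\mu_k$ for a graph with $n\ge2k$ vertices. Add $n-2k$ new vertices, each joined to every old vertex by an edge of weight 0. Then $\mu_k$ is the maximum weight of a perfect matching. For polynomially bounded integer weights, such a matching can be found in $\mathrm{RNC}^2$ [12]. Independent parallel repetitions make all $O(V^2)$ numbers correct with high probability. QED.

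## 10. Conclusion

Each width in Edmonds' algorithm stays where it is until one of two explicit bounds moves it. These bounds depend on the weighted graph and the level, but not on the history of the run.

The comparisons in Theorem 1 and Corollary 2 are with certificates, not with arbitrary optimal solutions of the dual linear program. They also give no lower bound for methods, such as scaling, that do not produce certificates for the intermediate levels. We leave open whether the nearest-point and median properties extend to $f$-factors, where the blossoms are more complicated.

**Table I: Widths for the third search of G1**

| Odd set | {1} | {2} | {3} | {4} | {5} | {3,4,5} |
|---|---|---|---|---|---|---|
| Algorithm, level 10 | −10 | −10 | −10 | −10 | −10 | 0 |
| lo, level 0 | 0 | −20 | −6 | −14 | −8 | 0 |
| hi, level 0 | 6 | −14 | −4 | −12 | −6 | 5 |
| Algorithm, level 0 | 0 | −14 | −6 | −12 | −8 | 0 |
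| Second certificate, level 0 | 0 | −20 | −5 | −13 | −7 | 5 |
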